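# Network games with private dynamics: Limits of Nash equilibrium seeking by linear gradient feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies strongly monotone linear quadratic network games played by single-input single-output linear agents. Each agent applies linear time-invariant feedback to its own partial gradient and measures nothing else. The game is public, but each agent must design its strategy without the dynamic models of the others. Guo and De Persis achieved stabilization and output convergence to the Nash equilibrium in this way on acyclic graphs. We prove that on any other graph, no design rule succeeds for all admissible models. To quantify what remains possible, we grade a model by the infimum of its complementary sensitivity peak. For every game, the largest tolerable bound on this index lies between $1/\mu$ and $2+4/\mu$, where $\mu$ is the structured singular value of the best response matrix. For two players, the exact trade-off between their bounds is given by elliptic integrals. The exact common bound is also found for bipartite games with symmetric, skew-symmetric or equally signed couplings, and for uniform aggregative games with an even number of players.

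## 1. Introduction

Network games describe the interaction of devices with different owners, such as generators in a grid or robots in a sensor network. When each decision is the output of a dynamical system, a strategy must both stabilize that system and steer its output to the Nash equilibrium (NE). Guo and De Persis (2019) posed this problem for general linear agents. Their first strategy uses only the local partial gradient, and its gains are computed from the agent's own model and cost. It requires an acyclic graph. For other graphs, they let neighbors exchange compensator signals.

Their first strategy therefore keeps the *models* private. We ask whether this feature can survive on graphs with cycles, if the agents know the whole game and may use arbitrary design rules. Later work on NE seeking treats disturbance rejection (Cai et al., 2021), data-driven design (Wang et al., 2026), and fully actuated agents without communication (Wen et al., 2026). These works analyze particular protocols and leave our question open. If all models are public, classical decentralized control solves the problem on every graph; see Remark 2.2.

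Design with limited model information was formalized by Langbort and Delvenne (2010) and Farokhi et al. (2013). They study performance loss for fully actuated plants, where stabilization is always possible. Closer to our question is the independent design of Grosdidier and Morari (1986) and Skogestad and Morari (1989), which guarantees stability by bounding each local complementary sensitivity through a structured singular value. Other local certificates are given by Lestas and Vinnicombe (2006) and Pates and Mallada (2018), and recent converse results by Ringh et al. (2026) and Peng and Liu (2026). The tightness statements in this literature concern certificates, or robustness against a prescribed set of perturbations. In our problem an adversary chooses only the plants, and the agents then choose their closed loops. The failure of a certificate does not exclude a better design rule.

For scalar inputs and outputs and linear time-invariant gradient feedback, this paper makes the following contributions. First, we show that every successful design rule, even a discontinuous one with controllers of unbounded order, gives rise to a frequency-independent certificate consisting of one plane domain per agent. Second, we deduce that acyclicity is necessary for unrestricted models, and that the Grosdidier–Morari bound is necessary up to constants independent of the network size. Finally, we obtain necessary and sufficient conditions for all two-player games and for several classes of networks.

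Section 2 formulates the problem. Section 3 contains the main results, which Section 4 applies to sensor networks. Section 5 concludes, and the Appendix proves a synthesis lemma.

*Notations.* The Riemann sphere is $\hat{\mathbb C}$, the closed right half-plane is $\overline{\mathbb C}_+$, and $\mathrm j$ is the imaginary unit. We write $D_r=\{\zeta:|\zeta|<r\}$, with $D_\infty=\mathbb C$. The vector of ones is $\mathbf 1$. For an $N\times N$ matrix $M$, $\rho(M)$ is its spectral radius. Its structured singular value $\mu(M)$ is defined by

$$
1/\mu(M)=\sup\{r:\ \det(I-\operatorname{diag}(\zeta)M)\ne0\ \text{ for all }\zeta\in D_r^N\},
$$

with $1/0=\infty$. Recall that $\rho(M)\le\mu(M)\le\|EME^{-1}\|$ for invertible diagonal $E$, and that $\mu(M)=\rho(M)$ if $M$ or $-M$ has nonnegative entries.

## 2. Game formulation and preliminaries

### 2.1 Game formulation

Consider agents $i\in\mathcal I=\{1,\dots,N\}$ with dynamics

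$$
\dot x_i=A_ix_i+B_iu_i+P_iw_i,\qquad \dot w_i=S_iw_i,\qquad y_i=C_ix_i, \tag{1}
$$

where $u_i,y_i\in\mathbb R$ and $w_i$ is a disturbance. We call $\Sigma_i=(A_i,B_i,C_i,P_i,S_i)$ the *model* of agent $i$. Up to terms independent of $y_i$, its cost is

$$
J_i=R_{ii}y_i^2+Q_{ii}y_i+\sum_{k\ne i}R_{ik}y_iy_k .
$$

The partial gradients $e_i=\partial J_i/\partial y_i$ form the vector $e=\bar Ry+\bar Q$. The graph has an edge from $k$ to $i\ne k$ if $R_{ik}\ne0$. An undirected edge counts as a cycle of length two.

**Assumption 2.1.** The matrix $\bar R+\bar R^{\mathsf T}$ is positive definite.

This assumption holds throughout, and the unique NE is $y^*=-\bar R^{-1}\bar Q$. Let $\bar R_d$ be the diagonal part of $\bar R$. The *best response matrix* is $W=I-\bar R_d^{-1}\bar R$, and its diagonal is zero.

For a model $\Sigma$, put $a(s)=\det(sI-A)$ and $b(s)=C\operatorname{adj}(sI-A)B$. Let $\theta$ be the minimal polynomial of $\operatorname{blockdiag}(S,0)$.

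**Assumption 2.2.** The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. All roots of $\theta$ lie on the imaginary axis, and none is a root of $b$.

Models satisfying Assumption 2.2 are called *admissible*. These are the hypotheses of Guo and De Persis (2019), with exponentially growing disturbances excluded. A *strategy* is a system of any finite order of the form

$$
\dot\eta_i=M_{i1}\eta_i+M_{i2}e_i,\qquad u_i=K_i\eta_i. \tag{2}
$$

Put $c_i=\det(sI-M_{i1})$ and $d_i=-\bar R_{ii}K_i\operatorname{adj}(sI-M_{i1})M_{i2}$, and define

$$
n_i=b_id_i,\qquad \chi_i=a_ic_i+b_id_i,\qquad T_i=n_i/\chi_i .
$$

Thus $T_i$ is the complementary sensitivity of agent $i$ when the other outputs are held fixed.

**Definition 1 (Index).** The index of an admissible model is the infimum of $\|T\|_\infty$ over the strategies for which $\chi$ is Hurwitz.

The index is finite and does not depend on the game. It is at most $1$ for stable or minimum phase agents. If $a$ and $b$ have one root each in $\overline{\mathbb C}_+$, at $p>0$ and $z>0$, it equals $(p+z)/|p-z|$ (Doyle et al., 1992).

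**Problem 1.** Given the game and bounds $\gamma_1,\dots,\gamma_N\in(1,\infty]$, find for each agent $i$ a rule that assigns a strategy to every admissible model of index less than $\gamma_i$. For every selection of such models, it is required that

(i) the state matrix of the closed loop in $(x,\eta)$ is Hurwitz, and

(ii) $y(t)\to y^*$ for all initial conditions of $x$, $\eta$ and $w$.

We denote by $\gamma^*$ the supremum of the $\gamma$ for which Problem 1 is solvable with all bounds equal to $\gamma$.

**Remark 2.1.** (*Information available to a rule*) A rule may depend on the whole game, on all the bounds, and on the agent's label. It need not be continuous, and it need not make $\chi_i$ Hurwitz. Only the models of the other agents are withheld.

### 2.2 Preliminaries

The characteristic polynomial of the closed loop is

$$
\det\big(\operatorname{diag}(\chi_i)-\operatorname{diag}(n_i)W\big)=f(T_1,\dots,T_N)\prod_i\chi_i,
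\qquad f(t)=\det(I-\operatorname{diag}(t)W). \tag{3}
$$

Write a point of $\hat{\mathbb C}^N$ as $t_i=n_i/\chi_i$, with numbers $(n_i,\chi_i)\ne(0,0)$. Let $V$ be the set of points at which the determinant on the left of (3) vanishes. Then $V\cap\mathbb C^N$ is the zero set of $f$.

If the closed loop is stable, no row of that matrix vanishes on $\overline{\mathbb C}_+$. Consequently, for $s\in\overline{\mathbb C}_+$,

$$
(T_1(s),\dots,T_N(s))\notin V,\qquad a_i(s)=0\Rightarrow T_i(s)=1,\qquad b_i(s)=0\Rightarrow T_i(s)=0. \tag{4}
$$

**Remark 2.2.** (*Public models*) Take $c_i=\theta_i$ and constant $d_i$. Fix $s\in\overline{\mathbb C}_+$ and let $Z=\{i:a_i(s)\theta_i(s)=0\}$. The coefficient of $\prod_{i\in Z}d_i$ in (3) is a nonzero multiple of a principal minor of $\bar R$, so it is nonzero. Hence there is no decentralized fixed mode in $\overline{\mathbb C}_+$. By Wang and Davison (1973) and Davison (1976), a designer who knows all the models can achieve (i) and (ii) on every graph. The obstructions below are therefore caused by privacy.

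**Definition 2 (Template).** A template for the bounds $(\gamma_i)$ is a tuple of injective holomorphic maps $\phi_i:D_{\gamma_i}\to\mathbb C$ such that $\phi_i(0)=0$, $\phi_i(1)=1$, and

$$
f(\phi_1(\zeta_1),\dots,\phi_N(\zeta_N))\ne0\qquad\text{for all }\zeta_i\in D_{\gamma_i}.
$$

It is *real* if all its Taylor coefficients at $0$ are real.

The next lemma is proved in the Appendix. It adds an internal model to the conformal mapping method of Khargonekar and Tannenbaum (1985).

**Lemma 1.** *Let $\gamma\in(1,\infty]$, and let $\phi$ be holomorphic on $D_\gamma$ with real Taylor coefficients, $\phi(0)=0$ and $\phi(1)=1$. Every admissible model of index less than $\gamma$ has a strategy such that $\chi$ is Hurwitz, $\theta$ divides $c$, and $T(\overline{\mathbb C}_+)\subset\phi(D_\gamma)$.*

Besides standard complex analysis, we use two extremal results.

*Koebe's theorems* (Pommerenke, 1992, Chapter 1). If $\phi$ is injective and holomorphic on $D_r$, with $r<\infty$ and $\phi(0)=0$, then

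$$
\frac{|\zeta|}{(1+|\zeta|/r)^2}\le\left|\frac{\phi(\zeta)}{\phi'(0)}\right|\le\frac{|\zeta|}{(1-|\zeta|/r)^2},
\qquad \phi(D_r)\supset D_{r|\phi'(0)|/4}. \tag{5}
$$

*Teichmüller's module theorem* (Lehto and Virtanen, 1973, I.6 and II.1–2). A ring domain conformally equivalent to $1<|\zeta|<r$ has module $\log r$. If two disjoint subrings each separate the boundary components of a ring, the sum of their modules is at most the module of that ring. The Grötzsch ring $D_\gamma\setminus[0,1]$ has module

$$
\mathsf m(\gamma)=\frac\pi2\,\frac{\mathcal K(\sqrt{1-\gamma^{-2}})}{\mathcal K(\gamma^{-1})},\qquad 
\mathcal K(k)=\int_0^{\pi/2}\frac{dx}{\sqrt{1-k^2\sin^2x}},
$$

which increases continuously from $0$ to $\mathsf m(\infty)=\infty$. Define

$$
\tau(\lambda)=\lambda^{-1/2}\quad(0<\lambda<1),\qquad \tau(\lambda)=(1+|\lambda|^{-1})^{1/2}\quad(\lambda<0).
$$

Every ring separating $\{0,1\}$ from $\{1/\lambda,\infty\}$ has module at most $2\mathsf m(\tau(\lambda))$. Equality holds for the complement of $[0,1]\cup L_\lambda$, where $L_\lambda=\{x/\lambda:x\ge1\}\cup\{\infty\}$.

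## 3. Game strategies under private models

We first relate Problem 1 to templates on an arbitrary graph. We then solve the resulting extremal problem for particular graphs.

### 3.1 General communication graph

A *half-disc* is a set $\Delta=\{s\in\overline{\mathbb C}_+:|s-\mathrm j\omega_0|\le\delta\}$ with $0<\delta<\omega_0$. Its *base* is its intersection with the imaginary axis, and $\Delta^+$ denotes the rest of it.

The following lemma is the main step. It replaces all the transfer functions that one agent might use by a single domain of constants. The rescaling argument is in the spirit of Zalcman (1975). For earlier uses of value distribution theory in stabilization, see Blondel (1994).

**Lemma 2.** *Let $1<r<\gamma\le\infty$. Let $\mathcal T$ be a set of rational functions that contains, for every admissible model of index less than $\gamma$, a function equal to $1$ at the roots of $a$ in $\overline{\mathbb C}_+$ and to $0$ at those of $b$. Let $\mathcal H$ be a set of complex rational functions, the constant $\infty$ being allowed. Suppose that $T(s)\ne H(s)$ for all $T\in\mathcal T$, $H\in\mathcal H$, and all $s$ in a half-disc $\Delta$.*

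*Then there are a half-disc $\Delta'\subset\Delta$ and a meromorphic $g$ on $D_r$, with $g(0)=0$ and $g(1)=1$, such that $H(s)\notin g(D_r)$ for all $H\in\mathcal H$ and $s\in\Delta'$.*

*Proof. Step 1: test models.* Fix $\sigma\in(r,\gamma)$. For $z\in\Delta^+$, the map

$$
\psi_z(\zeta)=\mathrm j\operatorname{Im}z+\frac{\sigma+\zeta}{\sigma-\zeta}\operatorname{Re}z
$$

takes $D_\sigma$ onto the open right half-plane, and $\psi_z(0)=z$. Put $p=\psi_z(1)$, so that $(p-z)/(p+\bar z)=1/\sigma$. Let $\Sigma_z$ be a disturbance-free model with

$$
b=(s-z)(s-\bar z),\qquad a=(s+1)(s-p)(s-\bar p).
$$

It is admissible. Let $\mathrm j\omega_0$ be the center of $\Delta$, and consider

$$
T(s)=\frac{(s-z)(s-\bar z)}{(s+\bar z)(s+z)}\left(\frac{2\omega_0s}{(s+\omega_0)^2}\right)^2\left(k_0+\frac{k_1}{s+1}\right),
$$

with real $k_0,k_1$ determined by $T(p)=1$. By criterion (9) in the Appendix, $T$ comes from a strategy with Hurwitz $\chi$. As $z\to\mathrm j\omega_0$, the first two factors at $p$ tend to $1/\sigma$ and $1$. Hence $k_0\to\sigma$ and $k_1\to0$, while $\|T\|_\infty\le|k_0|+|k_1|$.

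After shrinking $\Delta$ about its center, every $\Sigma_z$ therefore has index less than $\gamma$. Choose $T_z\in\mathcal T$ with $T_z(z)=0$ and $T_z(p)=1$. Every point of $\Delta^+$ occurs both as a $z$ and as a $p$. Thus every $H\in\mathcal H$ omits $0$ and $1$ on $\Delta^+$.

Suppose first that $\mathcal H$ has at most two elements. Pick an inner point $s_0$ of the base where they differ from $0$ and $1$. A Möbius transform of a suitable exponential $e^{k\zeta}$ gives a function $g$ that fixes $0$ and $1$ and omits the values $H(s_0)$. Since $g(\overline{D_r})$ is compact, continuity provides $\Delta'$.

Otherwise, fix three distinct elements of $\mathcal H$ and a nonconstant $T_0\in\mathcal T$. Pass to a smaller half-disc, still called $\Delta$, on which the three elements take pairwise distinct values and $T_0\ne0,1$. Only finitely many points have to be avoided.

*Step 2: rescaling.* Let $z_\nu\in\Delta^+$ tend to an inner point $s_0$ of the base, and write $\psi_\nu=\psi_{z_\nu}$. Then $\psi_\nu\to s_0$ locally uniformly on $D_\sigma$. On each compact subset, $g_\nu=T_{z_\nu}\circ\psi_\nu$ eventually differs pointwise from every $H\circ\psi_\nu$.

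Three of the latter functions converge to distinct constants. The cross-ratio of $g_\nu$ with these three omits $0,1,\infty$. By Montel's theorem, a subsequence of $g_\nu$ converges locally uniformly to a meromorphic $g$ on $D_\sigma$. It satisfies $g(0)=0$ and $g(1)=1$, so it is nonconstant. Hurwitz's theorem gives

$$
H(s_0)\notin g(D_\sigma)\qquad\text{for all }H\in\mathcal H. \tag{6}
$$

*Step 3: a uniform bound.* We claim that on some half-disc centered at $s_0$, all $|H|$ are bounded below by a common positive constant. Otherwise $H_\nu(z_\nu)\to0$ for some $H_\nu\in\mathcal H$ and $z_\nu\to s_0$. By continuity we may take $z_\nu\in\Delta^+$.

The functions $H_\nu\circ\psi_\nu$ avoid $0$, $1$ and $T_0\circ\psi_\nu$. As in Step 2, a subsequence converges. Its limit vanishes at $0$, so by Hurwitz's theorem it vanishes identically. Along a further subsequence, $g_\nu$ converges to a nonconstant $g$ with $g(0)=0$. Near the origin, the zero-free functions $g_\nu-H_\nu\circ\psi_\nu$ then converge to $g$. This contradicts Hurwitz's theorem.

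*Step 4: one domain for an interval of frequencies.* For each inner point $s_0$ of the base, choose $g$ as in Step 2. Cover the compact connected set $g(\overline{D_r})$ by finitely many spherical discs from a fixed countable basis, each meeting that set and contained in $g(D_\sigma)$. Their union $U$ is a domain. By (6), $s_0$ belongs to the closed set

$$
F_U=\{s\text{ in the base}:\ H(s)\notin U\text{ for all }H\in\mathcal H\}.
$$

Only countably many domains $U$ occur. By Baire's theorem, one of the sets $F_U$ contains an interval. Fix this $U$ and an associated $g$.

*Step 5: from the base into the half-plane.* By Step 3, there is a half-disc $\Delta_1\subset\Delta$, with base in $F_U$ and center $s_1$, on which the functions $1/H$ are uniformly bounded. Since $U$ is a domain containing $0$, the set $X=\{1/t:t\notin U\}$ is compact in $\mathbb C$ and has connected complement.

Suppose that no half-disc centered at $s_1$ satisfies the conclusion. Then $H_\nu(z_\nu)\in g(D_r)$ for some $H_\nu\in\mathcal H$ and some $z_\nu\to s_1$ in $\Delta_1$. Along a subsequence, $1/H_\nu(z_\nu)\to\xi\in\mathbb C\setminus X$. Runge's theorem gives a polynomial $q$ with $|q|\le1$ on $X$ and $|q(\xi)|>1$.

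The holomorphic functions $q(1/H_\nu)$ are bounded by $1$ on the base of $\Delta_1$, and by a common constant $C\ge1$ on $\Delta_1$. Let $h$ be the harmonic measure of the circular arc of $\Delta_1$. The two-constants theorem yields

$$
|q(1/H_\nu(z_\nu))|\le C^{h(z_\nu)}\to1,
$$

which contradicts $|q(\xi)|>1$. ∎

**Lemma 3.** *Let $1<r_i<\infty$, and let $g_i$ be meromorphic on $D_{r_i}$ with $g_i(0)=0$ and $g_i(1)=1$. If $\prod_i g_i(D_{r_i})$ misses $V$, there is a template for $(r_i)$.*

*Proof.* We replace the maps one at a time. Fix $i$. For given $t_k\in g_k(D_{r_k})$, $k\ne i$, the determinant in (3) is a nonzero linear form in $(n_i,\chi_i)$. Hence exactly one $t_i\in\hat{\mathbb C}$ produces a point of $V$. This value depends continuously on the $t_k$, and equals $\infty$ when they all vanish.

The closure of the set of these values is compact and connected, contains $\infty$, and misses the open set $g_i(D_{r_i})$. The component $\Omega$ of its complement that contains $g_i(D_{r_i})$ is therefore a simply connected subset of $\mathbb C$.

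If $\Omega=\mathbb C$, replace $g_i$ by the identity. Otherwise, for some $r>1$ there is a conformal map $\phi_i:D_r\to\Omega$ fixing $0$ and $1$. Schwarz's lemma for $\phi_i^{-1}\circ g_i$ gives $r\ge r_i$, and we replace $g_i$ by the restriction of $\phi_i$. In both cases the product still misses $V$. ∎

We can now state the reduction.

**Theorem 1 (Design rules and templates).** *Under Assumption 2.1, the following hold.*

*(a) If there are rules satisfying requirement (i) of Problem 1, there is a template for $(\gamma_i)$.*

*(b) If there is a real template for $(\gamma_i)$, Problem 1 is solvable.*

*Proof.* (a) Let $\mathcal T_i$ be the set of functions $T_i$ produced by the rule of agent $i$, and fix $r_i\in(1,\gamma_i)$. We construct inductively a half-disc $\Delta_i$ and meromorphic maps $g_1,\dots,g_i$ fixing $0$ and $1$, such that

$$
(t_1,\dots,t_i,T_{i+1}(s),\dots,T_N(s))\notin V
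$$

whenever $t_k\in g_k(D_{r_k})$, $T_l\in\mathcal T_l$ and $s\in\Delta_i$. For $i=0$ this is (4), because the models can be selected independently.

Assume the statement for $i-1$, and fix all the choices except that of $T_i$. The determinant in (3) has the form $\alpha(s)\chi_i-\beta(s)n_i$, where the polynomials $\alpha,\beta$ have no common root in $\Delta_{i-1}$. It is nonzero exactly when $T_i(s)\ne H(s)$, with $H=\alpha/\beta$. Let $\mathcal H$ consist of all such $H$. By (4), Lemma 2 applies to $\mathcal T_i$ and $\mathcal H$, and it supplies $g_i$ and $\Delta_i$.

At $i=N$, Lemma 3 gives a template for $(r_i)$. Now let $r_i\uparrow\gamma_i$. By (5), the maps of these templates are locally uniformly bounded, so a subsequence converges locally uniformly on the discs $D_{\gamma_i}$. The limits fix $0$ and $1$ and are therefore injective. Their composition with $f$ equals $1$ at the origin, so it has no zeros by Hurwitz's theorem.

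(b) Let agent $i$ apply Lemma 1 with $\phi_i$. Then (3) has no root in $\overline{\mathbb C}_+$, which proves (i). Write $\partial=d/dt$. Since $\theta_i$ divides $c_i$, the operator $c_i(\partial)$ annihilates $w_i$ and all constants. Eliminating $x$ and $\eta$ from (1) and (2), and using $e=\bar R(y-y^*)$, gives

$$
\big(\operatorname{diag}(\chi_i(\partial))-\operatorname{diag}(n_i(\partial))W\big)(y-y^*)=0 .
$$

The determinant of this system is Hurwitz, so $y\to y^*$ exponentially. ∎

**Remark 3.1.** (*Robustness and realness*) The convergence argument uses only stability and the internal model. For each selection of models, it therefore survives small perturbations of $A_i,B_i,C_i,P_i$. Theorem 1 falls short of an equivalence, since we do not know whether the template in (a) can always be chosen real. None of the results below needs this.

**Theorem 2 (Bounds for every graph).** *Under Assumption 2.1, Problem 1 is solvable with a common bound $\gamma>1$ whenever*

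$$
\gamma\le1/\mu(I-\Lambda\bar R) \tag{7}
$$

*for some positive diagonal matrix $\Lambda$. Moreover, $\gamma^*>1$ and*

$$
\frac1{\mu(W)}\le\gamma^*\le2+\frac4{\mu(W)} .
$$

*Proof.* Put $\alpha_i=\Lambda_{ii}\bar R_{ii}$ and $\phi_i(\zeta)=\alpha_i\zeta/(1-(1-\alpha_i)\zeta)$. Then

$$
\det\big(I-\operatorname{diag}(\zeta)(I-\Lambda\bar R)\big)=f(\phi_1(\zeta_1),\dots,\phi_N(\zeta_N))\prod_i\big(1-(1-\alpha_i)\zeta_i\big).
$$

Under (7), the left side has no zero in $D_\gamma^N$. Setting all variables but one to zero shows that no $\phi_i$ has a pole in $D_\gamma$. Thus $(\phi_i)$ is a real template.

By Assumption 2.1, $\|I-\varepsilon\bar R\|<1$ for small $\varepsilon>0$, so $\gamma^*>1$. The choice $\Lambda=\bar R_d^{-1}$ gives $\gamma^*\ge1/\mu(W)$, which is the Grosdidier–Morari bound.

Conversely, suppose that Problem 1 is solvable with a finite common bound $\gamma$, and take a template from Theorem 1. Since $\phi_i(1)=1$, (5) gives $|\phi_i'(0)|\ge(1-1/\gamma)^2$. Hence each $\phi_i(D_\gamma)$ contains the disc about $0$ of radius $(\gamma-1)^2/(4\gamma)$. It follows that

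$$
\frac1{\mu(W)}\ge\frac{(\gamma-1)^2}{4\gamma}\ge\frac{\gamma-2}{4}. \qquad ∎
$$

**Corollary 1 (Acyclicity is necessary).** *Under Assumption 2.1, Problem 1 is solvable for all admissible models, that is, with all $\gamma_i=\infty$, if and only if the graph is acyclic. If it has a cycle, then $\gamma^*\le2+4/\bar w$, where $\bar w$ is the geometric mean of $|W_{ik}|$ along any shortest cycle.*

*Proof.* On an acyclic graph $f\equiv1$, so the identity maps form a real template. This recovers the scalar case of Guo and De Persis (2019, Theorem 1) for our exosystems.

A shortest cycle has no chords. Setting $t_k=0$ off that cycle gives $f=1-\prod W_{ik}t_i$, with the product taken along the cycle. Hence $\mu(W)\ge\bar w>0$, and Theorem 2 applies. ∎

**Remark 3.2.** (*Scope of the obstruction*) The impossibility proof uses only a continuum of third-order models without disturbances. It makes no claim about finite lists of models. It also relies on $e_i$ being the only measurement. Agents that measure their own outputs separately can first stabilize themselves by observer-based feedback, after which $\gamma^*>1$ suffices.

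### 3.2 Bipartite and complete communication graphs

Suppose that the graph is bipartite with parts $\mathcal I_1$ and $\mathcal I_2$, so that

$$
W=\begin{bmatrix}0&W_{12}\\ W_{21}&0\end{bmatrix}.
$$

Every real eigenvalue $\lambda$ of $W_{21}W_{12}$ is less than $1$. Indeed, if $\lambda>0$, then $Wx=\sqrt\lambda\,x$ for some real $x\ne0$, and $0<x^{\mathsf T}\bar Rx=(1-\sqrt\lambda)\,x^{\mathsf T}\bar R_dx$.

**Lemma 4.** *Suppose that there is a template with bound $\gamma_1$ on $\mathcal I_1$ and bound $\gamma_2$ on $\mathcal I_2$. Then every nonzero real eigenvalue $\lambda$ of $W_{21}W_{12}$ satisfies*

$$
\mathsf m(\gamma_1)+\mathsf m(\gamma_2)\le2\,\mathsf m(\tau(\lambda)). \tag{8}
$$

*Proof.* Otherwise, choose $r_k\in(1,\gamma_k)$ with $\mathsf m(r_1)+\mathsf m(r_2)>2\mathsf m(\tau(\lambda))$. Fix $i\in\mathcal I_2$. For $0<r\le r_2$, let $E_r\subset\hat{\mathbb C}$ be the exterior of the analytic Jordan curve $\phi_i(\{|\zeta|=r\})$.

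If $1/\lambda\in E_r$, there are a unique $\sigma(r)>1$ and a conformal map $\psi:D_{\sigma(r)}\to E_r$ with $\psi(0)=\infty$ and $\psi(1)=1/\lambda$. Otherwise put $\sigma(r)=1$. Thus $\log\sigma(r)$ is the Green function of $E_r$ with pole at $\infty$, extended by zero and evaluated at $1/\lambda$. It is continuous in $r$ by Carathéodory's kernel theorem (Pommerenke, 1992, Chapter 1), and it tends to $\infty$ as $r\to0$.

We have $\sigma(r_2)<r_1$. This is clear if $\sigma(r_2)=1$. If not, the rings $\phi_i(D_{r_2}\setminus[0,1])$ and $\psi(D_{\sigma(r_2)}\setminus[0,1])$ are disjoint, and each separates the arc $\phi_i([0,1])$ from the arc $\psi([0,1])$. Teichmüller's theorem gives $\mathsf m(r_2)+\mathsf m(\sigma(r_2))\le2\mathsf m(\tau(\lambda))$, which proves the claim.

By continuity, $\sigma(r)=r_1$ for some $r<r_2$. Call the corresponding map $\psi_i$. It extends analytically across $|\zeta|=r_1$ and maps this circle into $\phi_i(D_{\gamma_2})$. The function $1/\psi_i$ is holomorphic on $\overline{D_{r_1}}$, and its only zero is a simple one at $0$. Define

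$$
F(\zeta)=\det\Big(\operatorname{diag}\big(1/\psi_i(\zeta)\big)_{i\in\mathcal I_2}-W_{21}\operatorname{diag}\big(\phi_k(\zeta)\big)_{k\in\mathcal I_1}W_{12}\Big).
$$

By the Schur complement formula, $F=f\big((\phi_k),(\psi_i)\big)/\prod_i\psi_i$. On $|\zeta|=r_1$, the argument of $f$ traces a loop in the product of the template domains. This product is contractible and $f$ has no zero in it, so $f$ has winding number zero along the loop. Each $1/\psi_i$ has winding number one. Therefore $F$ has exactly $|\mathcal I_2|$ zeros in $D_{r_1}$.

However, every entry of the matrix defining $F$ vanishes at $0$, which gives a zero of order at least $|\mathcal I_2|$. In addition, $F(1)=\det(\lambda I-W_{21}W_{12})=0$. This is a contradiction. ∎

**Theorem 3 (Exact solution for two players).** *Under Assumption 2.1, let $N=2$ and $\lambda=\bar R_{12}\bar R_{21}/(\bar R_{11}\bar R_{22})$. If $\lambda=0$, Problem 1 is solvable for all bounds. If $\lambda\ne0$, it is solvable if and only if (8) holds.*

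*Proof.* The case $\lambda=0$ is Corollary 1. For $\lambda\ne0$, necessity follows from Theorem 1 and Lemma 4.

Assume (8). Map the complement of $[0,1]\cup L_\lambda$ conformally onto the annulus $0<\log|\zeta|<2\mathsf m(\tau(\lambda))$, with $[0,1]$ corresponding to the inner circle. The preimage of $\log|\zeta|=\mathsf m(\gamma_1)$ divides the sphere into Jordan domains $\Omega_1\supset[0,1]$ and $\Omega'\supset L_\lambda$, both symmetric about the real axis.

Put $\Omega_2=\{1/(\lambda t):t\in\Omega'\}$, and note that $t\mapsto1/(\lambda t)$ takes $L_\lambda$ onto $[0,1]$. Both $\Omega_1$ and $\Omega_2$ are bounded, and $f=1-\lambda t_1t_2$ has no zero on $\Omega_1\times\Omega_2$.

By symmetry, there are real conformal maps $\phi_k:D_{r_k}\to\Omega_k$ that fix $0$ and $1$ and map $[0,1]$ onto itself. Conformal invariance of the module gives

$$
\mathsf m(r_1)=\mathsf m(\gamma_1),\qquad \mathsf m(r_2)=2\mathsf m(\tau(\lambda))-\mathsf m(\gamma_1)\ge\mathsf m(\gamma_2).
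$$

Thus $r_k\ge\gamma_k$, and Theorem 1(b) applies to the restrictions of these maps. ∎

**Theorem 4 (Exact thresholds for networks).** *Under Assumption 2.1, in each of the following cases Problem 1 is solvable with a common bound $\gamma>1$ if and only if $\gamma\le\gamma^*$, where $\gamma^*$ has the stated value.*

*(a) The graph is bipartite, and either $\bar R$ is symmetric or all its nonzero off-diagonal entries have the same sign. Then*
$$\gamma^*=1/\rho(W).$$

*(b) The graph is bipartite and $R_{ik}=-R_{ki}$ for all $i\ne k$. Then*
$$\gamma^*=\sqrt{1+\rho(W)^{-2}}.$$

*(c) $N$ is even and $\bar R$ is a positive multiple of $I+(\kappa/N)\mathbf 1\mathbf 1^{\mathsf T}$, with $\kappa>-1$ and $\kappa\ne0$. Then*
$$\gamma^*=|1+2/\kappa|.$$

*Proof.* Write $\rho=\rho(W)$. In (a) and (b), $\rho=0$ means that the graph is acyclic, so assume $\rho>0$.

(a) Either $\bar R_d^{1/2}W\bar R_d^{-1/2}$ is symmetric, or one of $\pm W$ has nonnegative entries. In both cases $\mu(W)=\rho$, which gives sufficiency by (7). By the spectral theorem or the Perron–Frobenius theorem, $\rho^2$ is an eigenvalue of $W^2$, and hence of $W_{21}W_{12}$. Theorem 1 and Lemma 4 give $\gamma\le\tau(\rho^2)=1/\rho$.

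(b) Now $\bar R_d^{1/2}W\bar R_d^{-1/2}$ is skew-symmetric, so Lemma 4 with $\lambda=-\rho^2$ gives necessity. For $\Lambda=\bar R_d^{-1}/(1+\rho^2)$, we have $I-\Lambda\bar R=(\rho^2I+W)/(1+\rho^2)$. After the same diagonal scaling, this matrix has norm $\rho/\sqrt{1+\rho^2}$. Sufficiency follows from (7).

(c) Scale $\bar R$ so that the multiple is $1$. For $\Lambda=2I/(2+\kappa)$, we have $\|I-\Lambda\bar R\|=|\kappa|/(2+\kappa)$, which gives sufficiency.

For necessity, put $\ell_\varepsilon(t)=\varepsilon t/(1+\varepsilon-\varepsilon t)$, so that $\ell_\varepsilon(0)=0$ and $\ell_\varepsilon(1)=\varepsilon$. The matrix in (3) is diagonal plus rank one. Expanding its determinant shows that $t\in V$ exactly when the values $\ell_{\kappa/N}(t_i)$ are finite and sum to $-1$, or at least two of them are infinite.

Take a template with a finite common bound $\gamma$. Then at most one of the functions $\ell_{\kappa/N}\circ\phi_i$ has a pole. Split the agents into equal halves $\mathcal I_1,\mathcal I_2$, and set

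$$
g_k=\ell_{\kappa/2}^{-1}\Big(\sum_{i\in\mathcal I_k}\ell_{\kappa/N}\circ\phi_i\Big),\qquad k=1,2.
$$

These meromorphic maps fix $0$ and $1$. The product of their images misses the set $V$ of the two-player game with the same $\kappa$. That game has $\lambda=\kappa^2/(2+\kappa)^2$. Lemmas 3 and 4 give $\gamma\le|1+2/\kappa|$. ∎

**Remark 3.3.** (*The constant in Theorem 2*) In case (c), $\mu(W)=(N-1)|\kappa|/(N+\kappa)$. Hence $\gamma^*\mu(W)\to2(N-1)/N$ as $\kappa\to0$. The constant $4$ therefore cannot be replaced by a number less than $2$.

## 4. Application to sensor networks

Consider the scalar version of the connectivity game used by Guo and De Persis (2019),

$$
J_i=(y_i-r_i)^2+\sum_{k\in\mathcal N_i}(y_i-y_k)^2,
$$

where $r_i$ is a target position and $\mathcal N_i$ is the neighbor set. Here $W_{ik}=1/(1+|\mathcal N_i|)$ for $k\in\mathcal N_i$. Corollary 1 and Theorem 4 give the following exact values.

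| Graph | $\gamma^*$ |
|---|---|
| Directed path | $\infty$ |
| Directed ring of even length | $2$ |
| Undirected star with $n$ leaves | $\sqrt{2+2/n}$ |
| Undirected $d$-regular bipartite graph | $1+1/d$ |
| Complete graph, $N$ even | $1+2/N$ |

The damped double integrators of the original example have index at most $1$, so they can keep their models private on all these graphs. For general agents, closing a directed path on an even number of nodes by a single edge lowers the threshold from $\infty$ to $2$.

For two mutually connected sensors, $\lambda=1/4$, and Theorem 3 reads $\mathsf m(\gamma_1)+\mathsf m(\gamma_2)\le2\mathsf m(2)$. The small-gain condition is $\gamma_1\gamma_2\le4$, and the two conditions agree when $\gamma_1=\gamma_2$. They differ considerably for unequal bounds. Landen's identity $\mathsf m(\gamma)=2\mathsf m\big((\gamma+1)/(2\sqrt\gamma)\big)$ shows that, as $\gamma_1\downarrow1$, the largest feasible $\gamma_2$ tends to $7+4\sqrt3\approx13.9$. The small-gain limit is $4$.

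## 5. Conclusion

For single-input single-output agents using linear time-invariant gradient feedback, all admissible models can be kept private exactly when the graph is acyclic. On other graphs, the structured singular value of the best response matrix determines the tolerable index up to universal constants. Exact thresholds were obtained for two players and for several network classes. Open questions include whether real templates always suffice, and how the thresholds change for vector outputs or for nonlinear and time-varying strategies.

## 6. Appendix

*Attainable complementary sensitivities.* A real rational function $T$ comes from a strategy with Hurwitz $\chi$ if and only if

$$
T/b\ \text{ and }\ (1-T)/a\ \text{ have no poles in }\overline{\mathbb C}_+,\qquad aT/b\ \text{ is strictly proper}. \tag{9}
$$

Necessity follows from $T/b=d/\chi$ and $(1-T)/a=c/\chi$. Conversely, write these two functions as $d/h$ and $c/h$ with a common monic Hurwitz denominator $h$. Then $ac+bd=h$, the polynomial $c$ is monic, and $d/c$ is strictly proper. A companion realization gives the strategy. If $(1-T)/(a\theta)$ also has no poles in $\overline{\mathbb C}_+$, then $\theta$ divides $c$.

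*Proof of Lemma 1.* Start with $T$ satisfying (9) and $\|T\|_\infty<\gamma$. We first insert the roots $\pm\mathrm j\omega_0$ of $\theta$, one conjugate pair or one zero root at a time. Since $b(\mathrm j\omega_0)\ne0$, there are real $k_0,k_1$ such that

$$
k(s)=\frac{b(s)(k_0+k_1s)}{(s+1)^{\deg a+2}}
$$

equals $1$ at $\pm\mathrm j\omega_0$. Put $\beta_\varepsilon(s)=2\varepsilon s/(s^2+2\varepsilon s+\omega_0^2)$, cancelling $s$ if $\omega_0=0$. This function is stable and equals $1$ at $\pm\mathrm j\omega_0$. On the imaginary axis it takes values in the closed disc $\mathcal B$ with diameter $[0,1]$. As $\varepsilon\downarrow0$, it tends to zero uniformly on that axis away from $\pm\mathrm j\omega_0$.

For any $\delta>0$, there is a real polynomial $q$ that fixes $0$ and $1$ and maps $\mathcal B$ into the $\delta$-neighborhood of $[0,1]$. Indeed, for small $\alpha>0$, the function $x^\alpha/(x^\alpha+(1-x)^\alpha)$ maps $\mathcal B$ onto a thin lens about $[0,1]$. It is continuous on $\mathcal B$ and holomorphic inside. Approximate it by a real polynomial, and restore the values at $0$ and $1$ by an affine correction.

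Define

$$
T^+=T+(1-T)\,k\,q(\beta_\varepsilon).
$$

This function satisfies (9), and $1-T^+=(1-T)(1-kq(\beta_\varepsilon))$ gains a zero at $\pm\mathrm j\omega_0$. Since $\|(k-1)q(\beta_\varepsilon)\|_\infty\to0$, for small $\varepsilon$ we have

$$
\|T^+\|_\infty\le\max\{1,\|T\|_\infty\}+2\delta(1+\|T\|_\infty),
$$

which is less than $\gamma$ for small $\delta$. After finitely many steps, we obtain $T$ satisfying (9), with $\|T\|_\infty<\gamma$, such that $(1-T)/(a\theta)$ has no poles in $\overline{\mathbb C}_+$.

Finally, let $r=\max\{1,\|T\|_\infty\}<\gamma$. Approximate $\phi$ on $\overline{D_r}$ by a real polynomial $\Phi$ fixing $0$ and $1$, so closely that $\Phi(\overline{D_r})\subset\phi(D_\gamma)$. The ratios $\Phi(T)/T$ and $(1-\Phi(T))/(1-T)$ are polynomials in $T$. Hence $\Phi(T)$ inherits (9) and the internal model, and its values on $\overline{\mathbb C}_+$ lie in $\phi(D_\gamma)$. ∎

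## References

V. Blondel. *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

X. Cai, F. Xiao, B. Wei, M. Yu, and F. Fang. Nash equilibrium seeking for general linear systems with disturbance rejection. arXiv:2110.08844, 2021.

E. J. Davison. The robust decentralized control of a general servomechanism problem. *IEEE Transactions on Automatic Control*, 21(1):14–24, 1976.

J. C. Doyle, B. A. Francis, and A. R. Tannenbaum. *Feedback Control Theory*. Macmillan, 1992.

F. Farokhi, C. Langbort, and K. H. Johansson. Optimal structured static state-feedback control design with limited model information for fully-actuated systems. *Automatica*, 49(2):326–337, 2013.

P. Grosdidier and M. Morari. Interaction measures for systems under decentralized control. *Automatica*, 22(3):309–319, 1986.

M. Guo and C. De Persis. Network games with dynamic players: Stabilization and output convergence to Nash equilibrium. arXiv:1912.00383, 2019.

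P. P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Transactions on Automatic Control*, 30(10):1005–1013, 1985.

C. Langbort and J.-C. Delvenne. Distributed design methods for linear quadratic control and their limitations. *IEEE Transactions on Automatic Control*, 55(9):2085–2093, 2010.

O. Lehto and K. I. Virtanen. *Quasiconformal Mappings in the Plane*. Springer, 2nd edition, 1973.

I. Lestas and G. Vinnicombe. Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems. *IEEE Transactions on Automatic Control*, 51(10):1613–1625, 2006.

R. Pates and E. Mallada. Robust scale-free synthesis for frequency control in power systems. arXiv:1804.00729, 2018.

X. Peng and F. Liu. Information-induced conservatism frontier of distributed stability certificates. arXiv:2610.29757, 2026.

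Ch. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.

A. Ringh, X. Mao, W. Chen, L. Qiu, and S. Z. Khong. Gain-type and phase-type multipliers for feedback robustness. *IEEE Transactions on Automatic Control*, 71(1), 2026.

S. Skogestad and M. Morari. Robust performance of decentralized control systems by independent designs. *Automatica*, 25(1):119–125, 1989.

L. Wang, Y. Li, W. Liu, Y. Wei, G. Wang, and L. Xie. Robust data-driven Nash equilibrium seeking under partial-decision information. arXiv:2606.23011, 2026.

S.-H. Wang and E. J. Davison. On the stabilization of decentralized control systems. *IEEE Transactions on Automatic Control*, 18(5):473–478, 1973.

L. Wen, Z. Ren, G. Zeng, L. Wang, and A.-G. Wu. Nash equilibrium seeking without agent communications. arXiv:2612.18109, 2026.

L. Zalcman. A heuristic principle in complex function theory. *American Mathematical Monthly*, 82(8):813–817, 1975.
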